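\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textbf{(\arabic*)}, leftmargin=25pt, itemsep=3pt}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\uv}{\boldsymbol{u}}
\newcommand{\hv}{\boldsymbol{h}}
\newcommand{\Sigv}{\boldsymbol{\Sigma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The high-dimensional limit of SGD with momentum]{The high-dimensional limit of SGD with momentum:\\ A short proof and a correction}
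\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Jagannath, Jones-McCormick and Sarangian on the high-dimensional limit of summary statistics of SGD with Polyak momentum. We evaluate the statistics at the point where the iterate would come to rest if no further gradients arrived. One Taylor expansion then produces the limiting drift, the limiting noise and a single cross term. This term also reveals that the theorem is false as originally stated, and we give counterexamples. We prove it under an added continuity condition, which is automatic unless the Hessians of the statistics have the largest order that the hypotheses permit. In particular, the condition holds in all the applications of the original paper.
\end{abstract}

\maketitle

\section{Introduction}

When the dimension of a learning problem grows and the step-size $\delta$ shrinks, a few statistics of the iterates of stochastic gradient descent (SGD) often follow a closed differential equation. This observation goes back to Saad and Solla \cite{SS}. Ben Arous, Gheissari and Jagannath \cite{BGJ} turned it into a general limit theorem for online SGD, with both deterministic and diffusive limits.

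Adding Polyak momentum \cite{Polyak} with parameter $\beta$ is expected to have the effect of replacing $\delta$ by $\delta/(1-\beta)$. Results of this kind appear in \cite{YYS,Wang} for fixed dimension and in \cite{PP} for high-dimensional least squares. Jagannath, Jones-McCormick and Sarangian \cite[Theorem 2.3]{JJS} formulated the corresponding limit theorem in the generality of \cite{BGJ}. Their argument, the only one we know of, expands the momentum as a series in past gradients and treats the resulting multiple sums in eight lemmas.

The optimization literature has a standard way to avoid such series. If $x_j$ is the position and $p_j$ the momentum, then $z_j=x_j+\frac{\beta}{1-\beta}p_j$ moves by one gradient at each step. This sequence is used by Ghadimi, Feyzmahdavian and Johansson \cite{GFJ} and, for stochastic gradients, in \cite{YLL,LZW}. The closest precedent for our use of it is the work of Wang, Malladi, Wang, Lyu and Li \cite{Wang}, who derive diffusion approximations from it in fixed dimension with smooth coefficients. Replacing $u(x_j)$ by $u(z_j)$ is also an instance of the perturbed test function method \cite{Kushner}.

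\subsection{Contributions}

We show that this substitution works under the dimension-free, local bounds of \cite{JJS}. The coefficients of the limit appear in the single identity \eqref{eq:taylor}, and no series in past gradients is needed. The passage to the limit is the usual martingale problem argument \cite{SV}, as in \cite{BGJ,JJS}. We use no result from those two papers.

The identity leaves one cross term, between the momentum and the current gradient. The hypotheses of \cite{JJS} allow statistics with Hessians of size $O(\delta^{-1/2})$. For Hessians of size $o(\delta^{-1/2})$ the cross term vanishes by Doob's inequality. At size exactly $\delta^{-1/2}$ it can survive, and \emph{\cite[Theorem 2.3]{JJS} is then false as printed} (Proposition~\ref{prop:counter}). Our statement therefore has one more hypothesis than the original, Definition~\ref{def:step}, which is a restriction only in this borderline case. It has two parts, and we show that neither can be omitted.

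\section{Main Result}

We first recall the setting of \cite{JJS} and then state the theorem. The proofs are in the appendices.

For each $n$, let $L=L_n(x,y)$ be a loss with parameter $x\in\RR^{d_n}$. Let $y_1,y_2,\dots$ be i.i.d.\ with law $P_n$ and independent of $x_0\sim\mu_n$. Fix $\beta\in[0,1)$ and let $\delta=\delta_n\to0$. SGD with momentum is the recursion
\begin{equation}\label{eq:sgdm}
p_{j+1}=\beta p_j-\delta g_j,\qquad x_{j+1}=x_j+p_{j+1},\qquad g_j=\nabla L(x_j,y_{j+1}),\qquad p_0=0.
\end{equation}
Put $\nabla\Phi(x)=\EE\nabla L(x,y)$, $\nabla H=\nabla L-\nabla\Phi$ and $V=\EE[\nabla H\otimes\nabla H]$, and let $\cA=\ip{\nabla\Phi}{\nabla}$ and $\cL=\frac12\ip{V}{\nabla^2}$. The summary statistics form a $C^3$ map $\uv=\uv_n:\RR^{d_n}\to\RR^k$, with $k$ fixed. We write $J$ for its Jacobian and set $D_K=\{x:\|\uv(x)\|\le K\}$. Norms of matrices and tensors are operator norms.

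The next two definitions are those of \cite{JJS}. We use balls in place of an exhaustion of $\RR^k$ by compact sets, which is equivalent.

\begin{definition}\label{def:loc}
The statistics are \textbf{localizable} if, for every $K$ and every coordinate $u$ of $\uv$, the following hold uniformly on $D_K$:
\begin{enumerate}
\item $\|\nabla^2u\|=O(\delta^{-1/2})$ and $\|\nabla^3u\|=O(1)$;
\item $\|\nabla\Phi\|=O(1)$ and $\EE\|\nabla H\|^8=O(\delta^{-4})$;
\item $\EE\ip{\nabla H}{\nabla u}^4=O(\delta^{-2})$ and $\EE\ip{\nabla^2u}{\nabla H\otimes\nabla H-V}^2=o(\delta^{-3})$;
\item if $\beta>0$, then $\EE\ip{\nabla^2u(x)}{\nabla H(x,y)\otimes\nabla H(x',y')}^2=o(\delta^{-3})$ for $x,x'\in D_K$ and independent samples $y,y'$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:clos}
Localizable statistics are \textbf{asymptotically closable} if there are locally Lipschitz maps $\hv=\hv(\beta,\cdot)$ and $\Sigv$ such that, uniformly on every $D_K$,
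\[
\Big(-\frac{\cA}{1-\beta}+\frac{\delta\cL}{(1-\beta)^2}\Big)\uv-\hv(\uv)\to0,\qquad \delta JVJ^\top-\Sigv(\uv)\to0.
\]
\end{definition}

The added condition concerns the fields
\[
w=\delta^{1/2}\,\nabla^2u\,\nabla\Phi,\qquad Q=\delta^2\,\nabla^2u\,V\,\nabla^2u.
\]
Items (1) and (2) make both of them $O(1)$ on $D_K$. We ask that they change by $o(1)$ over the length of one step.

\begin{definition}\label{def:step}
The statistics are \textbf{step-continuous} if, for all $K,m>0$ and every coordinate $u$,
\[
\|w(x)-w(x')\|\to0\qquad\text{and}\qquad\|Q(x)-Q(x')\|\to0,
\]
uniformly over segments $[x,x']\subset D_K$ of length at most $m\sqrt\delta$.
\end{definition}

The limit is the solution of
\begin{equation}\label{eq:sde}
\mathrm{d}\uv_t=\hv(\uv_t)\,\mathrm{d}t+\frac1{1-\beta}\sqrt{\Sigv(\uv_t)}\,\mathrm{d}\boldsymbol{B}_t,\qquad \uv_0\sim\nu,
\end{equation}
where $\boldsymbol B$ is a $k$-dimensional Brownian motion. As in \cite{JJS}, this equation is understood to be well posed. Precisely, it has a solution for all time, and its martingale problem stopped on reaching $\{\|\cdot\|\ge K\}$ has a unique solution for each $K$. Uniqueness is classical when $\sqrt{\Sigv}$ is locally Lipschitz, which the proof in \cite{JJS} assumes. (A Lipschitz $\Sigv$ alone would not suffice \cite{Gomez}.)

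\begin{theorem}\label{thm:main}
Let $\uv_n$ be asymptotically closable and, if $\beta>0$, step-continuous. Suppose that $(\uv_n)_*\mu_n\to\nu$ weakly. Let $\uv_n(t)$ interpolate linearly between the values $\uv_n(x_j)$ at the times $t=j\delta$. Then $(\uv_n(t))_{t\ge0}$ converges in law in $C([0,\infty);\RR^k)$ to the solution of \eqref{eq:sde}.
\end{theorem}

\begin{remark}\label{rem:auto}
Localizable statistics are step-continuous in either of the following cases.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item $\|\nabla^2u\|=o(\delta^{-1/2})$ uniformly on each $D_K$. Then $w$ and $Q$ themselves tend to zero.
\item $\nabla\Phi$ and $\delta V$ have Lipschitz constants $o(\delta^{-1/2})$ on each $D_K$. Then $w$ and $Q$ are products of the bounded factors $\nabla\Phi$, $\delta V$ and $\sqrt\delta\,\nabla^2u$, each of which varies by $o(1)$ along the segments in question.
\end{enumerate}
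In these cases, and for $\beta=0$, Theorem~\ref{thm:main} is exactly \cite[Theorem 2.3]{JJS}.
\end{remark}

\subsection{Adaptive Step-sizes}

The proof does not use that $\nabla L$ is a gradient. It therefore covers scalar preconditioners $\lambda_n(x,y)$ as well: replace $\nabla L$ by $\lambda_n\nabla L$ in \eqref{eq:sgdm} and in the three definitions.

\section{Examples}

\subsection{Tensor PCA and Single Index Models}

The limits computed in \cite[Section 3]{JJS} concern the statistics $\ip{x}{v}$, $\sqrt n\,\ip{x}{v}$ and $\|x\|^2-\ip{x}{v}^2$, for a unit vector $v$. Their Hessians have norm at most $2$. By Remark~\ref{rem:auto}(a), step-continuity asks nothing further of these applications, whether ballistic or diffusive.

\subsection{Failure without Step-continuity}

\begin{proposition}\label{prop:counter}
Let $\beta=1/4$, $\delta=1/n$, $k=1$ and $x_0=0$. There are smooth losses, finitely supported data laws and quadratic statistics $u_n$ with $u_n(x_0)=0$ that are asymptotically closable with $\hv=\Sigv=0$, but for which $(u_n(t))_{t\le1}$ does not converge in law to zero. One can arrange in addition either that $Q\to0$ uniformly or that $w=0$.
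\end{proposition}

The gap in \cite{JJS} is in the subsection ``Auxiliary $L^2$-Bound''. There the variables $\ip{\nabla\Phi(x_i)\otimes\nabla H(x_j,y_{j+1})}{\nabla^2u(x_j)}$ are taken to be orthogonal for distinct $j$, and item (4) is applied at the random pair $(x_i,x_j)$. For $i>j$ the point $x_i$ depends on $y_{j+1}$, so neither step is justified. In our examples the last sample leaves a trace in the position, and the loss responds to it.

\section{Concluding Remarks}

Under the original hypotheses alone, Lemma~\ref{lem:decomp} shows that momentum affects the summary statistics in two ways: it rescales the step-size, and it adds one explicit cross term. It would be interesting to know whether this term survives in a natural statistical model.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Fix $K,T>0$, and let $\tau$ be the first $j$ with $\|\uv(x_j)\|\ge K$ or $j\delta\ge T$. Implicit constants may depend on $K,T,k,\beta$, but not on $n$ or $j$. We write $f_j=f(x_j)$ and $\nabla H_j=g_j-\nabla\Phi_j$. The symbols $\EE_j$ and $\Var_j$ refer to conditioning on $\cF_j=\sigma(x_0,y_1,\dots,y_j)$. We write $Z_\ell=o_\PP(1)$ if $\max_{\ell\le\tau}\|Z_\ell\|\to0$ in probability. For $\cF_{j+1}$-measurable $\zeta_j$, Doob's inequality gives
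\begin{equation}\label{eq:doob}
\EE\max_{\ell\le\tau}\Big|\sum_{j<\ell}\zeta_j\Big|\le\EE\sum_{j<\tau}|\EE_j\zeta_j|+2\Big(\EE\sum_{j<\tau}\Var_j\zeta_j\Big)^{1/2}.
\end{equation}

Set $\eta=\delta/(1-\beta)$ and $\gamma=\beta/(1-\beta)$. By \eqref{eq:sgdm},
\begin{equation}\label{eq:z}
z_j:=x_j+\gamma p_j\qquad\text{satisfies}\qquad z_{j+1}=z_j-\eta g_j,\quad z_0=x_0.
\end{equation}

On $D_K$ we have $|\cL u|\le\|\nabla^2u\|\tr V\lesssim\delta^{-3/2}$, so closability gives $\|J\nabla\Phi\|=\|\cA\uv\|\lesssim\delta^{-1/2}$. Together with items (2) and (3), this yields
\begin{equation}\label{eq:moments}
\EE_j\|\delta g_j\|^8\lesssim\delta^4,\qquad\EE_j\|\delta J_jg_j\|^4\lesssim\delta^2\qquad\text{on }\{j<\tau\}.
\end{equation}
By Markov's inequality and a union bound, the event
\[
\cG=\big\{\|\delta g_j\|\le\delta^{7/20}\text{ and }\|\delta J_jg_j\|\le\delta^{1/5}\text{ for all }j<\tau\big\}
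\]
has probability $1-O(\delta^{1/5})$.

We use three lemmas. The first keeps our Taylor expansions in the region where the hypotheses apply, the second is the expansion itself, and the third removes the cross term. Only the third uses step-continuity.

\begin{lemma}\label{lem:segments}
For large $n$, the following holds on $\cG$. If $j<\tau$ and $x_j+v$ is one of $x_{j+1},z_j,z_{j+1}$, then
\[
\|v\|\lesssim\delta^{7/20},\qquad[x_j,x_j+v]\subset D_{K+1},\qquad\|\uv(x_j+v)-\uv(x_j)\|\lesssim\delta^{1/5}.
\]
\end{lemma}

\begin{lemma}\label{lem:decomp}
Let $M_\ell=-\eta\sum_{j<\ell\wedge\tau}J_j\nabla H_j$. Let $R_\ell\in\RR^k$ have the entries $\delta\sum_{j<\ell}\ip{p_j}{\nabla^2u(x_j)\,g_j}$, one for each coordinate $u$. Then
\[
\uv(x_\ell)=\uv(x_0)+\delta\sum_{j<\ell}\hv(\uv(x_j))+M_\ell-\frac{\beta}{(1-\beta)^2}R_\ell+o_\PP(1).
\]
\end{lemma}

\begin{lemma}\label{lem:cross}
If $\beta>0$ and the statistics are step-continuous, then $R_\ell=o_\PP(1)$.
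\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U^n$ and $M^n$ be the linear interpolations on $[0,T]$ of $\uv(x_{\ell\wedge\tau})$ and $M_\ell$, and let $\theta_n=T\wedge\delta\tau$. By Lemmas~\ref{lem:decomp} and~\ref{lem:cross}, $U^n-U^n_0$ is the sum of $M^n$, a uniformly Lipschitz drift and a vanishing error. Burkholder's inequality and \eqref{eq:moments} give $\EE\|M^n_t-M^n_s\|^4\lesssim|t-s|^2$. Hence $(U^n,M^n,\theta_n)$ is tight, by Kolmogorov's criterion.

Let $(U,N,\theta)$ be a subsequential limit. The Riemann sums in Lemma~\ref{lem:decomp} converge, so
\[
U_t=U_0+\int_0^{t\wedge\theta}\hv(U_s)\,\mathrm{d}s+N_t,\qquad U_0\sim\nu.
\]
The martingales $M_\ell$ and $M_\ell M_\ell^\top-\eta^2\sum_{j<\ell\wedge\tau}J_jV_jJ_j^\top$ are bounded in $L^2$, so the martingale property passes to the limit. By closability, this says that
\[
N_t\qquad\text{and}\qquad N_tN_t^\top-\frac1{(1-\beta)^2}\int_0^{t\wedge\theta}\Sigv(U_s)\,\mathrm{d}s
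\]
are martingales in the filtration of $(U_t,N_t,t\wedge\theta)$. Moreover, either $\theta=T$ or $\|U_\theta\|\ge K$, since this is a closed condition. By It\^o's formula, $U$ solves the martingale problem for \eqref{eq:sde} on $[0,T]$ until $\|U\|\ge K$. Up to that time it therefore has the law of the solution $(\uv_t)$.

Now let $O\subset C([0,T];\RR^k)$ be open, and let $O_K$ be the open set $\{f\in O:\sup_t\|f_t\|<K\}$. If $U^n\in O_K$, then $U^n=\uv_n(\cdot)$ on $[0,T]$. Every limit $U$ has $\PP(U\in O_K)=\PP((\uv_t)\in O_K)$, so
\[
\liminf_n\PP(\uv_n(\cdot)\in O)\ge\liminf_n\PP(U^n\in O_K)\ge\PP((\uv_t)\in O_K).
\]
Let $K\to\infty$ and apply the portmanteau theorem. Since $T$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:segments}}

Put $\varepsilon=\delta^{1/5}$. On $\cG$, \eqref{eq:sgdm} gives $\|p_j\|\le\delta^{7/20}/(1-\beta)$. Each $v$ is a linear combination of $p_j$ and $\delta g_j$ with coefficients depending only on $\beta$, so $\|v\|\lesssim\delta^{7/20}$ and $\delta^{-1/2}\|v\|^2\lesssim\varepsilon$. By item (1), there is thus a constant $C$ such that, for $s\in[0,1]$,
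\begin{equation}\label{eq:J}
\|J(x_j+sv)v-J_jv\|\le C\varepsilon\qquad\text{as long as }[x_j,x_j+sv]\subset D_{K+1}.
\end{equation}
Suppose inductively that $\|J_jp_j\|\le C'\varepsilon$, where $C'=(1+C)/(1-\beta)$; this holds for $j=0$. Then $\|J_jv\|\lesssim\varepsilon$. By \eqref{eq:J}, $\uv$ changes by $O(\varepsilon)$ along the segment until it leaves $D_{K+1}$. Leaving would require a change of at least $1$, so for large $n$ it does not happen. This proves the claims at step $j$. Finally, \eqref{eq:J} with $v=p_{j+1}$ and $s=1$ gives
\[
\|J_{j+1}p_{j+1}\|\le\beta\|J_jp_j\|+\|\delta J_jg_j\|+C\varepsilon\le C'\varepsilon,
\]
which continues the induction.\qed

\subsection{Proof of Lemma~\ref{lem:decomp}}

Fix a coordinate $u$ and write $A=\nabla^2u$. Expand $u$ about $x_j$ at the two points $z_j=x_j+\gamma p_j$ and $z_{j+1}=x_j+\gamma p_j-\eta g_j$, and subtract. By Lemma~\ref{lem:segments} and item (1), on $\cG$ and for $j<\tau$,
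\begin{equation}\label{eq:taylor}
u(z_{j+1})-u(z_j)=-\eta\ip{\nabla u_j}{g_j}+\frac{\eta^2}2\ip{g_j}{A_jg_j}-\eta\gamma\ip{p_j}{A_jg_j}+O(\delta^{21/20}).
\end{equation}
Sum over $j<\ell$. The left side becomes $u(x_\ell)-u(x_0)+O(\delta^{1/5})$, again by Lemma~\ref{lem:segments}. The remainders add up to $O(\delta^{1/20})$, and the third term gives $-\beta(1-\beta)^{-2}R_\ell$. The first two terms equal
\[
(-\eta\cA+\eta^2\cL)u(x_j)-\eta\ip{\nabla u_j}{\nabla H_j}+\zeta_j,
\]
where
\[
\zeta_j=\frac{\eta^2}2\Big(\ip{\nabla\Phi_j}{A_j\nabla\Phi_j}+2\ip{\nabla\Phi_j}{A_j\nabla H_j}+\ip{A_j}{\nabla H_j\otimes\nabla H_j-V_j}\Big).
\]
By closability, the first of these is the relevant coordinate of $\delta\hv(\uv(x_j))$, up to $o(\delta)$. The second is that of $M_{j+1}-M_j$. Items (1)--(3) give $\EE_j\zeta_j=O(\delta^{3/2})$ and $\Var_j\zeta_j=o(\delta)$ on $\{j<\tau\}$, so $\sum_{j<\ell}\zeta_j=o_\PP(1)$ by \eqref{eq:doob}.\qed

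\subsection{Proof of Lemma~\ref{lem:cross}}

Again fix a coordinate. Write $\|Z\|_{q,j}=\EE[\|Z\|^q\mathbf 1_{j<\tau}]^{1/q}$, which is nonincreasing in $j$. By \eqref{eq:sgdm} and \eqref{eq:moments}, $\|p_{j+1}\|_{4,j+1}\le\beta\|p_j\|_{4,j}+O(\sqrt\delta)$, so $\|p_j\|_{4,j}\lesssim\sqrt\delta$. The increments of $R$ satisfy
\[
\EE_j(R_{j+1}-R_j)=\sqrt\delta\,\ip{w_j}{p_j},\qquad\Var_j(R_{j+1}-R_j)=\|Q_j^{1/2}p_j\|^2.
\]
If $w$ and $Q$ tend to zero, as in Remark~\ref{rem:auto}(a), then \eqref{eq:doob} already finishes the proof.

In general, let $\omega_j=\|w_j-w_{j-1}\|+\|Q_j-Q_{j-1}\|^{1/2}$. On $\{j<\tau\}$ this is bounded. By step-continuity and Lemma~\ref{lem:segments}, it is uniformly $o(1)$ if in addition $\cG$ holds and $\|p_j\|\le m\sqrt\delta$. These conditions exclude probability $o(1)+O(m^{-4})$, and $m$ is arbitrary. Hence $\|\omega_j\|_{4,j}\to0$, and H\"older's inequality gives
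\begin{equation}\label{eq:omega}
\|\omega_jp_j\|_{2,j}=o(\sqrt\delta)\qquad\text{uniformly in }j\ge1.
\end{equation}

\emph{The variances.} By \eqref{eq:sgdm},
\[
\|Q_{j+1}^{1/2}p_{j+1}\|\le\|Q_j^{1/2}p_{j+1}\|+\omega_{j+1}\|p_{j+1}\|\le\beta\|Q_j^{1/2}p_j\|+\delta\|Q_j^{1/2}g_j\|+\omega_{j+1}\|p_{j+1}\|.
\]
Item (4) with $x=x'$ says that $\tr(AVAV)=o(\delta^{-3})$. So on $\{j<\tau\}$ we have $\EE_j\|Q_j^{1/2}g_j\|^2=O(1)+\tr(Q_jV_j)=o(\delta^{-1})$. The numbers $s_j=\|Q_j^{1/2}p_j\|_{2,j}$ therefore obey $s_0=0$ and $s_{j+1}\le\beta s_j+o(\sqrt\delta)$. Thus $s_j=o(\sqrt\delta)$ uniformly, and the martingale part of $R$ is $o_\PP(1)$ by \eqref{eq:doob}.

\emph{The means.} Let $S_\ell=\sum_{j\le\ell}\ip{w_j}{p_j}$. By \eqref{eq:sgdm},
\[
S_\ell-\beta S_{\ell-1}=-\delta\sum_{j<\ell}\ip{w_j}{g_j}+\sum_{1\le j\le\ell}\ip{w_j-w_{j-1}}{p_j}.
\]
Bound the first sum by \eqref{eq:doob} and \eqref{eq:moments}, and the second by \eqref{eq:omega}. This gives $(1-\beta)\,\EE\max_{\ell<\tau}|S_\ell|\le O(1)+o(\delta^{-1/2})$. Hence the predictable part $\sqrt\delta\,S_{\ell-1}$ of $R_\ell$ is also $o_\PP(1)$.\qed

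\section{Proof of Proposition~\ref{prop:counter}}

This appendix plays no part in the proof of Theorem~\ref{thm:main}. We find a random vector field for which $R$ does not vanish, and then realize it as a gradient along the trajectory.

\subsection{The Vector Field}

Write $x=(a,b,c)\in\RR^n\times\RR^n\times\RR$ and let $u(x)=\sqrt n\,(\ip ab-c)$. Define $f(a)\in\RR^n$ by $f_i(a)=n^{-1/2}\sin(3\pi na_i/2)$, and set
\[
F_0(x)=\big(0,f(a),\ip a{f(a)}\big),\qquad F_i(x)=(e_i,0,b_i)\quad(1\le i\le n).
\]
All these fields are orthogonal to $\nabla u=\sqrt n\,(b,a,-1)$. A sample $y=(y^0,\dots,y^n)$ has independent entries, and $y^1,\dots,y^n$ are uniform signs. In \emph{Case I} we take $y^0=1$. In \emph{Case II} we take $y^0$ uniform on $\{\pm\sqrt n\}$.

Run \eqref{eq:sgdm} with $G(x,y)=\sum_{i=0}^ny^iF_i(x)$ in place of $\nabla L$. Let $p^a,p^b$ be the first two blocks of the momentum and let $q_j=np_j^a$. Then $q_{j+1,i}=q_{j,i}/4-y^i_{j+1}$, so $\frac23\le|q_{j,i}|\le\frac43$ for $j\ge1$. By \eqref{eq:z}, $a_j+q_j/(3n)\in\frac4{3n}\mathbb Z^n$. Consequently, for $j\ge1$,
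\[
\kappa_j:=-\sqrt n\,\ip{p_j^a}{f(a_j)}=\frac1n\sum_{i=1}^nq_{j,i}\sin\frac{\pi q_{j,i}}2\ge\frac23\sin\frac\pi3>\frac12.
\]
The cross term after $n$ steps is
\[
R_n=-\frac1n\sum_{1\le j<n}\kappa_j\,y^0_{j+1}+\frac1{\sqrt n}\sum_{j<n}\sum_{i=1}^np^b_{j,i}\,y^i_{j+1}.
\]
The second term is a martingale sum of variance $O(1/n)$, because $\|p_j^b\|\lesssim n^{-1/2}$. Call the first term $Z$, and let $n\ge2$. In Case I, $|Z|\ge1/4$. In Case II, the signs of the $y^0_{j+1}$ are independent of the sequence $(\kappa_j)$. Conditionally on that sequence, $\EE Z^2\ge1/8$ and $\EE Z^4\le3(\EE Z^2)^2$, so the Paley--Zygmund inequality gives $\PP(|Z|\ge1/4)\ge1/12$. In both cases,
\begin{equation}\label{eq:Rbig}
\liminf_n\PP(|R_n|\ge1/5)\ge1/12.
\end{equation}

\subsection{The Loss}

The $(a,b)$-part of $G$ has norm at most $\sqrt{2n}$, and its mean has norm at most $1$. By \eqref{eq:z} and Doob's inequality, there is a $\rho$ independent of $n$ such that $\max_{j\le n}\|(a_j,b_j)\|\le\rho$ with probability at least $0.99$. Let $\Lambda$ be the finite set of points with $\|(a,b)\|\le\rho$ that the run can reach within $n$ steps. Take a smooth $\chi$ with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. Define
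\[
\Psi_i(x)=\sum_{\xi\in\Lambda}\epsilon^2\,\chi\Big(\frac{x-\xi}\epsilon\Big)\sin\frac{\ip{F_i(\xi)}{x-\xi}}{\epsilon^2},\qquad L(x,y)=\sum_{i=0}^ny^i\Psi_i(x).
\]
The gradient of the summand at $\xi$ is $\chi(\cdot)\cos(\cdot)F_i(\xi)+\epsilon\sin(\cdot)\nabla\chi(\cdot)$. For small enough $\epsilon=\epsilon_n<1$, the supports are disjoint, $\nabla\Psi_i=F_i$ on $\Lambda$, and
\[
\|\nabla\Psi_i(x)-t_i(x)F_i(x)\|\le n^{-10}\quad\text{for all }x,\qquad\text{with }|t_i(x)|\le1.
\]
Here $\nabla\Psi_i$ and $t_i$ vanish unless $\|(a,b)\|\le\rho+1$. With probability at least $0.99$, the runs driven by $\nabla L$ and by $G$ agree for $n$ steps. By \eqref{eq:Rbig}, $R_n$ does not tend to zero in probability for the loss $L$.

\subsection{Verification of the Hypotheses}

Item (1) holds because $A=\nabla^2u$ is constant with norm $\sqrt n$. For the rest we may assume $\|(a,b)\|\le\rho+1$. There $\|\nabla u\|\lesssim\sqrt n$ and $\nabla L=\sum_iy^it_iF_i+O(n^{-9})$. The error changes each quantity below by $o(1)$, and we drop it.

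We have $\|\nabla L\|\lesssim\sqrt n$ and $\|\nabla\Phi\|\lesssim1$, which gives item (2). Orthogonality gives $\cA u=0$ and $\ip{\nabla H}{\nabla u}=0$. Next, $\ip{F_i(x)}{AF_{i'}(x')}$ vanishes unless exactly one of $i,i'$ is zero, and then it lies in $[-1,1]$. So $\ip{\nabla H(x,y)}{A\nabla H(x',y')}$ is zero in Case I. In Case II it has the form
\[
(y')^0\sum_{i\ge1}\alpha_iy^i+y^0\sum_{i\ge1}\alpha_i'(y')^i
\]
with deterministic $|\alpha_i|,|\alpha_i'|\le1$. Whether $y'=y$ or $y'$ is an independent copy, this has mean zero and second moment at most $4n^2=o(\delta^{-3})$. Hence $\cL u=0$, items (3) and (4) hold, and $u$ is asymptotically closable with $\hv=\Sigv=0$. In Case I, $A\nabla H=\sqrt n\,(0,(t_iy^i)_{i\ge1},0)$, so $\|Q\|\le1/n$. In Case II, $\nabla\Phi=0$ exactly, so $w=0$.

Suppose now that $(u_n(t))_{t\le1}$ converged to zero, and take $K=T=1$. Then $\PP(\tau=n)\to1$, and $\EE M_n^2\to0$ because $\Sigv=0$. Lemma~\ref{lem:decomp}, which does not use step-continuity, would give $R_n\to0$ in probability. This is a contradiction.\qed

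\end{document}
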